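# Which Gradient Aggregators Reach the Pareto Set When Users Are Sampled?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective methods for federated learning replace the average of the users' gradients by a nonlinear aggregate. The usual justification is that they give up the average loss but still reach the Pareto set. We ask whether this remains true when a fixed number of users is sampled in each round. We consider all symmetric, rotation-equivariant rules that return a nonnegative combination of the sampled gradients, under mild regularity and nondegeneracy conditions.

We prove a dichotomy. Either the rule is a *leave-one-out preconditioned average*, or there is a population of strongly convex quadratics that traps it: with small steps and from an open set of initial points, it stays a constant distance from the Pareto set forever, with high probability. Every scale-invariant rule in the class is trapped, including FedMGDA+. So are MGDA and UPGrad with two or more users per round.

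For non-conflicting rules and independent sampling we obtain an exact characterization. It implies that a continuous rule of this kind can avoid traps only by descending the average loss. A rule built from the Nash product shows that such rules exist. Finally, for smooth, Lipschitz losses that are bounded below, one vector of persistent server state gives scale invariance, descent for every participant, and approximate Pareto stationarity together.

## 1 Introduction

In federated learning (FL), a server trains one model for many users whose data, and therefore whose losses, differ. FedAvg (McMahan et al., 2017) targets the average loss. Hu et al. (2020) proposed to treat each loss as a separate objective and to seek a Pareto stationary point. Their algorithm FedMGDA+ was designed to meet three requirements.

- **Sampling:** Only a small cohort of users is contacted in each round.
- **Fairness to participants:** The update should not increase the loss of any member of the cohort.
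- **Robustness to inflation:** A user should gain nothing by adding a constant to its loss or multiplying it by a positive constant.

When all users take part, the last two requirements are compatible with convergence, since every loss decreases along the run. Sampling removes this argument, because a step that helps the cohort may hurt everyone else. One might still expect the effect to be harmless. A nonlinear rule changes the weights of the users, and the minimizer of any positively weighted loss is Pareto optimal.

We show that this expectation is wrong even for strongly convex quadratics, unless the rule has a specific algebraic form. Our contributions concern the class of rules defined in §4: symmetric, isotropic, nonnegative combinations of gradients, with mild regularity and nondegeneracy. All are stated in §5.

- Every rule is either a leave-one-out average or can be trapped away from the Pareto set by strongly convex quadratics (Theorem 1a). Remembering a finite window of past gradients does not help (Theorem 1b). In particular, every scale-invariant rule can be trapped.
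- Under independent sampling, we characterize the non-conflicting rules that cannot be trapped (Theorem 2). If such a rule is continuous, its bounded runs on strongly convex losses converge to the minimizer of the average loss.
- We construct a rule of this kind for every cohort size (Theorem 3).
- For smooth, Lipschitz losses that are bounded below, we meet all three requirements with one vector of persistent state. The method reaches an $O(\varepsilon)$-Pareto stationary point in $O(\varepsilon^{-4})$ expected rounds, independently of the dimension and the number of users (Theorem 4).

Earlier work is reviewed in §2 and the model is fixed in §3. Limitations are discussed in §6, and all proofs are in Appendix A.

## 2 Related Work

The multiple gradient descent algorithm (MGDA) is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Other rules that avoid conflict with their inputs include DualProj (based on Lopez-Paz and Ranzato, 2017), Nash-MTL (Navon et al., 2022) and UPGrad (Quinton and Rey, 2024). When all gradients are available, Hu, Ho and Yu (2026) show that any non-conflicting direction in their convex hull leads to Pareto stationarity. Quinton and Rey also propose applying an aggregator to a random subset of the objectives, which is the iteration studied here. Our results show that the full-information criterion does not carry over to it.

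Hu et al. (2020) give two guarantees under sampling. Their Theorem 1a assumes that the deviation of the sampled direction from the full one is summable against the step sizes, which need not hold for a fixed cohort size. Their Theorem 2 treats convex losses. Its proof uses that the Pareto stationary point nearest to the iterate is at least as good for every user, and Euclidean projection does not have this property in general. Corollary 1 below shows that strong convexity, with gradients bounded along the run, is not enough for almost sure convergence.

With noisy gradients for all objectives, the MGDA direction is known to be biased, and Zhou et al. (2022) give a convex example on which several specific methods fail. Remedies use growing batches or auxiliary state (Liu and Vicente, 2021; Fernando et al., 2023; Xiao et al., 2023). Our gradients are exact, and we treat a whole class of rules at once.

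Clipping and median-type aggregation can miss the minimizer of the average loss (Chen et al., 2020; Karimireddy et al., 2021; Koloskova et al., 2023). Karimireddy et al. also prove that history is needed against Byzantine workers. Closest in spirit, Boudou et al. (2026) show that non-affine aggregation cannot preserve the monotonicity of convex gradients. Neither bias nor loss of monotonicity by itself prevents convergence to the Pareto set, as MGDA with full participation shows. The boundary that we find is also different: it leaves room for nonlinear rules. Charles and Rush (2021) study non-conservative dynamics caused by local steps, a mechanism absent here.

Our proofs borrow several tools. These are influence functions (Hampel, 1974), approximation by ridge functions (Leshno et al., 1993), a variant of the quadratic oscillator of Noack et al. (2003), and the principle that stochastic approximation can remain near an attractor (Benaïm, 1999). The positive results use the product of gains of Nash (1950), online gradient descent (Zinkevich, 2003), and the idea of learning a descent direction online (Cutkosky et al., 2023).

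## 3 Problem Setup

A *population* is a finite list of losses $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ with locally Lipschitz gradients. We write

$$F=\frac1m\sum_i f_i,\qquad \gamma(w)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_1(w),\dots,\nabla f_m(w)\}\big).$$

A point $w$ is *Pareto stationary* if $\gamma(w)=0$. For strongly convex losses these are exactly the Pareto optimal points.

Fix a cohort size $s\ge1$. In round $t$ the server draws users $i_1,\dots,i_s$ and sets

$$w_{t+1}=w_t-\eta_t\,A\big(\nabla f_{i_1}(w_t),\dots,\nabla f_{i_s}(w_t)\big).\tag{1}$$

Unless we say otherwise, the draws are independent and uniform. The steps $\eta_t>0$ are deterministic. We call them *standard* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Definition 1.** A *trap* is a compact set $K$ containing no Pareto stationary point such that, for some initial point and some standard steps, the iterates remain in $K$ forever with positive probability.

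Having no trap is a weak form of convergence. It asks for no rate and for no particular Pareto point.

## 4 Aggregation Rules

**Definition 2.** A *rule* is a family of Borel maps $A:(\mathbb R^d)^s\to\mathbb R^d$, one for each $d$, with the following properties.

- **(R1)** $A$ is symmetric in its arguments, and $A(Ug_1,\dots,Ug_s)=UA(g_1,\dots,g_s)$ for every linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$.
- **(R2)** $A(g_1,\dots,g_s)$ is a nonnegative combination of the $g_j$, and it is nonzero when they are orthonormal.
- **(R3)** $A$ is bounded on bounded sets, and it is continuous wherever $0\notin\operatorname{conv}\{g_1,\dots,g_s\}$.

The rule is *non-conflicting* if $\langle A(g_1,\dots,g_s),g_j\rangle\ge0$ for all inputs and all $j$. It is *scale-invariant* if multiplying any one input by a positive number leaves the output unchanged.

The coefficients in (R2) may be unbounded, and $A$ need not be differentiable. The class contains:

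- the mean, with or without clipping or normalization of each gradient;
- MGDA, which returns the shortest vector in the convex hull;
- FedMGDA+ with one full-batch local step, uniform prior weights and any value of its interpolation parameter;
- DualProj and UPGrad, which project onto the cone of non-conflicting directions;
- Nash-MTL, set to zero when no strict common descent direction exists.

Write $g_{-j}$ for the cohort with its $j$-th entry removed.

**Definition 3.** A rule is a *leave-one-out average* if in each dimension there is a matrix-valued map $P$ such that

$$A(g_1,\dots,g_s)=\sum_{j=1}^sP(g_{-j})\,g_j\tag{2}$$

for all linearly independent $g_1,\dots,g_s$. The map $P$ is required to be Borel, invariant under permutations of its arguments, and bounded on bounded sets.

In (2), each gradient is preconditioned using only the other members of the cohort. If (2) holds for all cohorts, the expected update is $s\,\mathbf E[P]\,\nabla F(w)$. Such a rule is therefore a preconditioned gradient method for the average loss. The mean corresponds to $P=I/s$.

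## 5 Pareto Convergence under Sampling

**The dichotomy.** Our main result says that any departure from (2) can be exploited by quadratic losses.

**Theorem 1a.** *Let $A$ be a rule that is not a leave-one-out average. Then there is a population of strongly convex quadratics, a compact set $K$ in the ball of radius $2$, a nonempty open set $U\subset K$ and a constant $C$ with the following properties.*

1. *Every point of $K$ is at distance at least $1/3$ from the Pareto set, and some other point is strictly better for every user.*
2. *For every $w_0\in U$ and every sequence of steps,*
$$\Pr(w_t\in K\text{ for all }t)\ge1-C\sum_t\eta_t^2.$$

*The same holds if each cohort is drawn uniformly without replacement.*

The proof first finds a distribution of gradients at which the expected update vanishes although the mean gradient does not. At such an equilibrium, the expected weight of a user must vary with that user's gradient. A small group of users can then make their weights depend on the position of the iterate. Their combined effect is a neural network with one hidden layer, whose activation is the weight function of the rule. We choose this network to produce an oscillation that the remaining coordinates follow without ever catching up.

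The construction also defeats any fixed amount of history.

**Theorem 1b.** *Suppose that the server draws $s_0\le s$ users independently in each round, and applies $A$ to the $s$ most recently reported gradients once it has that many. Let $A$ satisfy (R1)–(R3), except that it need not be symmetric in its arguments. If its symmetrization is not a leave-one-out average, conclusions 1 and 2 of Theorem 1a hold for this iteration.*

Two simple tests cover the standard methods. Let $e$ denote any unit vector.

**Corollary 1.** *A rule is not a leave-one-out average, and hence has a trap on strongly convex quadratics, in each of these cases:*

1. *$\|A(g,g_2,\dots,g_s)\|=o(\|g\|)$ as $\|g\|\to\infty$, uniformly over bounded $g_2,\dots,g_s$;*
2. *$A$ is non-conflicting and $r\mapsto\|A(re,\dots,re)\|$, $r>0$, is not a multiple of $r^s$.*

The first case includes every scale-invariant rule, such as FedMGDA+ and Nash-MTL. It also includes per-user clipping, and MGDA for $s\ge2$. The second includes UPGrad and DualProj for $s\ge2$, since they return $g$ on the cohort $(g,\dots,g)$.

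**Non-conflicting rules.** For rules that protect their participants, the necessary condition becomes a characterization. Put $c_A=\|A(e,\dots,e)\|$.

**Theorem 2.** *For a non-conflicting rule and independent sampling, the following are equivalent.*

- *(a) No population of strongly convex quadratics has a trap.*
- *(b) No population has a trap.*
- *(c) $A$ is a leave-one-out average and $c_A>0$.*
- *(d) $c_A>0$ and, for every population and every $w$ with $\gamma(w)>0$,*
$$\big\langle\mathbf E\,A(\nabla f_{i_1}(w),\dots,\nabla f_{i_s}(w)),\nabla F(w)\big\rangle\ge c_A\|\nabla F(w)\|^{s+1}.\tag{3}$$

*If these conditions hold and $A$ is continuous everywhere, then (3) holds at every $w$. With standard steps, $\nabla F(w_t)\to0$ almost surely on the event that the iterates are bounded.*

Thus a continuous non-conflicting rule cannot reliably select a fairer Pareto point than FedAvg does. If it has no traps, its bounded runs on strongly convex losses converge to $\operatorname{argmin}F$.

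**The product rule.** None of the non-conflicting rules listed in §4 satisfies Theorem 2 when $s\ge2$. To construct one, weight each direction by the product of the participants' gains:

$$A_\times(g_1,\dots,g_s)=\mathbf E_{x\sim\mathcal N(0,I)}\Big[x\prod_{j=1}^s\langle x,g_j\rangle_+\Big].$$

Let $k_s$ be the absolute moment of order $s+1$ of a standard normal variable.

**Theorem 3.** *$A_\times$ is a continuous non-conflicting rule that satisfies the conditions of Theorem 2, with $c_A=k_s/2$. Suppose the losses are $L$-smooth and $M$-Lipschitz. If $\eta_t\le2/(Lk_sM^{s-1})$, no participant's loss increases in round $t$. If $\Delta=F(w_0)-\inf F<\infty$, then under independent sampling*

$$\min_{t<T}\mathbf E\|\nabla F(w_t)\|^{s+1}\le\frac{2\Delta+Lk_s^2M^{2s}\sum_{t<T}\eta_t^2}{k_s\sum_{t<T}\eta_t}.$$

For $s=2$ and nonzero gradients, $A_\times$ is a constant multiple of

$$\big(\|g_1\|\|g_2\|+\langle g_1,g_2\rangle\big)\Big(\frac{g_1}{\|g_1\|}+\frac{g_2}{\|g_2\|}\Big).$$

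This is the direction of FedMGDA+ with a different length. For large $s$ the rule moves slowly when all gradients are small. Corollary 1 shows that degree $s$ on unanimous cohorts is unavoidable.

**Restoring scale invariance.** By Theorem 1b and Corollary 1, a finite window cannot rescue a scale-invariant rule. Persistent state can.

> **Algorithm 1.** Given $\varepsilon,L,M$, set $\theta=\varepsilon/M$, $N=\lceil64/\theta^2\rceil$, $\alpha=\theta^2/8$, $\eta=\varepsilon/(LN)$ and $v_0=0$. In round $t$:
>
> 1. Receive $n_j=\nabla f_{i_j}(w_t)/\|\nabla f_{i_j}(w_t)\|$ for $j\le s$, with $0/0=0$.
> 2. Let $C_t=\{v:\|v\|\le1,\ \langle v,n_j\rangle\ge\theta\text{ for all }j\}$. If $C_t$ is empty, leave $v$ and $w$ unchanged and end the round.
> 3. Let $h_t=n_1/\max\{\langle v_t,n_1\rangle,\theta\}$, and let $v_{t+1}$ be the projection of $v_t+\alpha h_t$ onto $C_t$.
> 4. Set $w_{t+1}=w_t-\eta v_{t+1}$.

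The server sees only directions. With its parameters fixed, the run is unchanged when users transform their losses by functions with positive derivative.

**Theorem 4.** *Let the losses be $L$-smooth and $M$-Lipschitz, let $\Delta=F(w_0)-\inf F<\infty$, and let $0<\varepsilon\le M$. Let $\tau$ be the first round of Algorithm 1 with $\gamma(w_\tau)<2\varepsilon$. For any cohort size, with or without replacement, no participant's loss increases before round $\tau$, and*

$$\mathbf E\,\tau\le260\,L\Delta M^2/\varepsilon^4.$$

## 6 Conclusion

Within the class of Definition 2, Pareto convergence under sampling forces the leave-one-out form (2), already on strongly convex quadratics. This rules out scale invariance. Fairness to participants remains possible under independent sampling, but a continuous rule that provides it and has no traps must descend the average loss.

The dimension, population size and condition numbers in Theorem 1a depend on the rule, and we do not bound them. We have not treated coordinate-wise rules, rules that use loss values, or multiple local steps. It also remains to decide which conflicting leave-one-out averages have no traps, and which leave-one-out averages survive sampling without replacement.

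## A Proofs

### A.1 Notation and the algebraic step

For $n\ge s$, let $\mathcal D_n$ be the space of signed measures on $\mathbb R^n$ with bounded density and compact support avoiding $0$. For compactly supported finite measures define

$$A[\nu_1,\dots,\nu_s]=\int A\,d\nu_1\cdots d\nu_s,\qquad\Phi(\nu)=A[\nu,\dots,\nu],\qquad\bar\nu=\int g\,d\nu(g).$$

The *influence* of $g$ at $\mu$ is $I_\mu(g)=A[\delta_g,\mu,\dots,\mu]$. Let $B_\delta(g)$ be the uniform probability measure on the ball of radius $\delta$ about $g$.

We repeatedly use the following continuity principle. If uniformly bounded random cohorts converge in law to a cohort at which $A$ is almost surely continuous, the expectations of $A$ converge. By (R3), linearly independent cohorts are continuity points. An independent list, completed to length $s$ by draws from probability measures in $\mathcal D_n$, is almost surely independent. In particular, for $\mu\in\mathcal D_n$ the influence $I_\mu$ is continuous away from $0$, also when $\mathbb R^n$ is embedded in a larger space.

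**Lemma 1.** *$A$ is a leave-one-out average if and only if $\Phi(\nu)=0$ for every $n\ge s$ and every probability measure $\nu\in\mathcal D_n$ with $\bar\nu=0$. Otherwise this condition fails for all large $n$.*

*Proof.* If (2) holds, then $\Phi(\nu)=s\,\mathbf E[P]\,\bar\nu$.

Conversely, suppose the condition holds in dimension $n$, and let $Z=\{\nu\in\mathcal D_n:\bar\nu=0\}$. For $\nu\in Z$, let $\nu'$ be the sum of $|\nu|$ and its reflection through $0$. For $t\ge1$, the measure $\nu+t\nu'$ is nonnegative and lies in $Z$. By homogeneity, the polynomial $t\mapsto\Phi(\nu+t\nu')$ vanishes for $t\ge1$, so $\Phi(\nu)=0$. By polarization, $A[\cdot,\dots,\cdot]$ vanishes on $Z^s$.

Choose probability measures $\pi_k\in\mathcal D_n$ with means $e_k$, and put $\pi(g)=\sum_k\langle g,e_k\rangle\pi_k$. For independent $g_1,\dots,g_s$ and small $\delta$, each $B_\delta(g_j)-\pi(g_j)$ lies in $Z$. Insert these measures, expand, and let $\delta\to0$. This gives

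$$A(g_1,\dots,g_s)=\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}(-1)^{|J|+1}T_J,$$

where $T_J$ is $A[\cdots]$ with $\pi(g_j)$ in the positions $j\in J$ and $\delta_{g_j}$ in the others. Each $T_J$ is linear in $g_j$ for $j\in J$. Hence

$$P(g_{-j})g_j:=\sum_{J\ni j}\frac{(-1)^{|J|+1}}{|J|}T_J$$

defines a map $P$ as in Definition 3, and (2) holds in dimension $n$. By (R1), it then holds in every smaller dimension. So if (2) fails in dimension $d$, the condition fails for every $n\ge\max\{d,s\}$. ∎

### A.2 An equilibrium with unequal weights

**Lemma 2.** *There is $\kappa\in(0,1/2)$ such that, for all large $n$, the uniform probability measure $\mu_0$ on the shell $\{1-\kappa\le\|g\|\le1+\kappa\}\subset\mathbb R^n$ satisfies $\Phi(\mu_0)=0$. On this shell, $I_{\mu_0}(g)=\psi(\|g\|)g$ with $\psi$ continuous and positive.*

*Proof.* Everything except positivity follows from rotation invariance and the continuity principle.

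By (R1), $\langle A(g_1,\dots,g_s),g_1\rangle$ depends only on the Gram matrix of the cohort. By (R2) and symmetry it is positive at the identity matrix, and by (R3) it is continuous there. Choose $\kappa$ so that it exceeds a positive constant whenever every Gram entry is within $3\kappa$ of the identity.

For $g_1$ in the shell and $g_2,\dots,g_s\sim\mu_0$, the diagonal entries meet this requirement. The off-diagonal entries have second moment $O(1/n)$, uniformly in $g_1$. The inner product is bounded independently of $n$, so its expectation is positive for large $n$. ∎

For $b\in\mathbb R^n$, with indices modulo $n$, define

$$S_\mu(b)=\sum_{k=1}^n\big(I_\mu(b_ke_k+e_{k+1})+I_\mu(b_ke_k-e_{k+1})\big).$$

**Lemma 3.** *If $A$ is not a leave-one-out average, there are $n\ge s+1$ and a probability measure $\mu\in\mathcal D_n$ such that*

$$\Phi(\mu)=0,\qquad\bar\mu\ne0,\qquad\mu\ge\mu_0/4,\qquad\min_{\kappa/2\le\|b\|\le\kappa}\langle S_\mu(b),b\rangle>0.$$

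*Proof.* Take $n\ge s+1$ large enough for Lemmas 1 and 2. Let $\nu\in\mathcal D_n$ be a probability measure with $\bar\nu=0$ and $\Phi(\nu)\ne0$. For $t\in\mathbb R$ and $c\in\mathbb R^n$, put

$$\mu_{t,c}=(1+\langle c,g\rangle)\mu_0+t\nu.$$

The polynomial map $(t,c)\mapsto\Phi(\mu_{t,c})$ vanishes at the origin. Its derivative in $c$ there is $s\int\psi(\|g\|)gg^\top d\mu_0$, which is positive definite. The implicit function theorem gives $c(t)\to0$ as $t\to0$ with $\Phi(\mu_{t,c(t)})=0$.

The polynomial $t\mapsto\Phi(\mu_{t,0})$ has leading coefficient $\Phi(\nu)\ne0$. Therefore $c(t)\ne0$ for all small $t>0$, and the first moment $(\int gg^\top d\mu_0)\,c(t)$ of $\mu_{t,c(t)}$ is nonzero.

Let $\mu=\mu_{t,c(t)}/(1+t)$ with $t>0$ small, so that $\mu\ge\mu_0/4$. As $t\to0$, $I_\mu\to I_{\mu_0}$ uniformly on bounded sets. The last assertion now follows from

$$\langle S_{\mu_0}(b),b\rangle=2\sum_k\psi\Big(\sqrt{1+b_k^2}\Big)b_k^2.\qquad∎$$

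Fix this $\mu$, and work in $Y\oplus\mathbb R^5$ with $Y=\mathbb R^n$. For $a\in Y$ and $0\ne\xi\in\mathbb R^5$, (R1) and (R2) show that the $\mathbb R^5$-component of $I_\mu(a+\xi)$ has the form

$$\beta(a,\|\xi\|)\,\xi,$$

with $\beta$ continuous and nonnegative on $Y\times(0,\infty)$.

**Lemma 4.** *For some $\rho>0$, the function $\beta(\cdot,\rho)$ is not constant.*

*Proof.* For an independent cohort, let $\lambda(g_1,\dots,g_s)\ge0$ be the coefficient of $g_1$ in $A$. It is continuous on independent cohorts. Draw $g_1,\dots,g_s$ independently from $\mu$. For $\|\xi\|\le1$,

$$\lambda(g_1+\xi,g_2,\dots,g_s)\le\frac{C}{\operatorname{dist}(g_1,\operatorname{span}\{g_2,\dots,g_s\})}.$$

The right side is integrable, because $\mu$ has bounded density and compact support and the span has codimension at least two in $Y$. By dominated convergence, as $\rho\to0$,

$$\int\beta(g,\rho)\,d\mu\to\mathbf E\lambda,\qquad\int\beta(g,\rho)\,g\,d\mu\to\mathbf E[\lambda g_1]=\Phi(\mu)/s=0.$$

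Moreover $\mathbf E\lambda>0$. Otherwise $A$ would vanish almost surely, contradicting $\mu\ge\mu_0/4$ and Lemma 2. If every $\beta(\cdot,\rho)$ were constant, the two limits would give $(\mathbf E\lambda)\bar\mu=0$, which is false. ∎

Fix this $\rho$. Choose $a,a'\in Y$ so that

$$\sigma(t)=\beta(a+ta',\rho)$$

is not constant and $\sigma(0)>0$. Since $\sigma\ge0$ on all of $\mathbb R$, it is not affine.

**Lemma 5.** *On a compact subset of $\mathbb R^3$, every polynomial of degree at most two is a uniform limit of linear combinations of functions $\sigma\circ\ell$ with $\ell$ affine.*

*Proof.* Some mollification $\varphi$ of $\sigma$ is not affine, so $\varphi''(t_0)\ne0$ for some $t_0$. By Riemann sums, each $\varphi\circ\ell$ lies in the closed span. So does

$$\lim_{\delta\to0}\frac{\varphi(t_0+\delta\ell)+\varphi(t_0-\delta\ell)-2\varphi(t_0)}{\delta^2}=\varphi''(t_0)\,\ell^2.$$

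Squares of affine functions span the polynomials of degree at most two. ∎

### A.3 The oscillator

Write $v=(\zeta,r,u)\in\mathbb C\times\mathbb R\times\mathbb C=\mathbb R^5$ and $z=(\zeta,r)$. Define

$$q(v)=\tfrac12|u-\zeta|^2,\qquad X(z)=\Big(\big(\tfrac32(1+\mathrm i)-r\big)\zeta,\ |\zeta|^2-r,\ 0\Big),\qquad W=X-\nabla q.$$

**Lemma 6.** *There is a smooth function $H\ge0$ on $\{\zeta\ne0\}$ that attains the value $0$ and has the following properties. The set $\{H\le1\}$ is compact, and on it $\|v\|\le1.8$ and $|u-\zeta|\ge1/2$. Moreover $\langle\nabla H,W\rangle<0$ on $\{0<H\le1\}$.*

*Proof.* Put $x=\log|\zeta|$ and $\omega=u/\zeta$. The flow of $W$ satisfies

$$\dot x=\tfrac12-r+\operatorname{Re}\omega,\qquad\dot r=e^{2x}-r,\qquad\dot\omega=1-\omega\big(\tfrac32(1+\mathrm i)-r+\omega\big).$$

The point $(x,r,\omega)=(0,1,\frac{1-\mathrm i}2)$ is an equilibrium. Its real Jacobian is

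$$\begin{pmatrix}0&-1&1&0\\2&-1&0&0\\0&\frac12&-\frac32&\frac12\\0&-\frac12&-\frac12&-\frac32\end{pmatrix},$$

with characteristic polynomial $t^4+4t^3+7.5t^2+7.5t+4$. All coefficients are positive and $4\cdot7.5\cdot7.5>7.5^2+4^2\cdot4$. By the Routh–Hurwitz criterion, all eigenvalues have negative real part.

There is therefore a positive definite quadratic function that decreases strictly along the flow in a punctured neighbourhood of the equilibrium. Let $H$ be a large multiple of it, viewed as a function of $v$. Then $\{H\le1\}$ is a thin compact neighbourhood of a circle on which $\|v\|^2=5/2$ and $|u-\zeta|=1/\sqrt2$. ∎

### A.4 Proof of Theorem 1a

Write $w=(y,v)\in Y\oplus\mathbb R^5$ and $y=hb$, where $h\in(0,1]$ will be small. Let

$$Q=\{(b,v):\|b\|\le\kappa,\ H(v)\le1\}.$$

Call a field $V=(V_y,V_v)$ on $Q$ *inward* if

$$\sup_{Q\cap\{\|b\|\ge\kappa/2\}}\langle V_y,b\rangle<0\qquad\text{and}\qquad\sup_{Q\cap\{H\ge1/2\}}\langle V_v,\nabla H\rangle<0.$$

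This property survives positive scaling and small uniform perturbations.

**Step 1: special users.** We use three kinds of users.

| Kind | Loss | Limit of the gradient at $(hb,v)$ as $h\to0$ | Mass of each type |
|---|---|---|---|
| Drivers | $\langle a+\ell_i(z)a',y\rangle+\langle\xi_i,v\rangle$ | $a+\ell_i(z)a'+\xi_i$ | $p_i$ |
| Two pullers | $\langle a,y\rangle\pm\rho r+\theta q(v)$ | $a\pm\rho e_r+\theta\nabla q(v)$ | $1/(2\theta\sigma(0))$ |
| $2n$ anchors | $y_k^2/(2h)\pm y_{k+1}$ | $b_ke_k\pm e_{k+1}$ | $\Lambda$ |

Here the $\ell_i$ are affine, each $\xi_i$ is $\pm\rho$ times one of the three coordinate vectors of $z$, and $e_r$ is the coordinate vector of $r$. Index all these types by $j$, with masses $p_j$ and limiting gradients $G_j(b,v)$. Every $G_j$ is continuous and nowhere zero. Put

$$V^0=-\sum_jp_jI_\mu(G_j).$$

The anchors contribute nothing to $V^0_v$, and $\nabla q\perp e_r$. Hence

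$$V^0_v=-\sum_{\text{drivers}}p_i\,\sigma(\ell_i(z))\,\xi_i-\frac{\beta\big(a,\sqrt{\rho^2+\theta^2\|\nabla q\|^2}\big)}{\beta(a,\rho)}\,\nabla q.$$

By Lemma 5, finitely many drivers make the first term arbitrarily close to $X$ on $Q$. The signs of the $\xi_i$ let us take all $p_i>0$. As $\theta\to0$, the second term tends uniformly to $-\nabla q$. By Lemma 6, we can fix the drivers and $\theta>0$ so that the second inward inequality holds.

Next, $V^0_y$ is $-\Lambda S_\mu(b)$ plus a bounded field that does not depend on $\Lambda$. By Lemma 3, a large $\Lambda$ gives the first inequality, and it does not change $V^0_v$. Thus $V^0$ is inward. After a small perturbation, all masses are rational.

**Step 2: the population.** Choose uniform measures $\mu_N$ on finite lists of points of $\operatorname{supp}\mu$ that converge weakly to $\mu$. Take *background* users with losses $\langle g,y\rangle$, $g\sim\mu_N$, of total mass $1$. Give special type $j$ mass $\alpha p_j$, with $\alpha\in(0,1]$ rational. After normalization and duplication, this is a finite population with equal weights.

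Add to every loss the quadratic

$$R_h(w)=\tfrac12h^{-1/2}\|y\|^2+h^{1/4}\big(q(v)+\tfrac12\|z\|^2\big).$$

Its gradient at $(hb,v)$ tends to $0$ uniformly on $Q$. The only nonconvex terms in the losses are the drivers' bilinear terms, bounded by $C_0\|y\|\|z\|$. So every loss is a strongly convex quadratic once $h^{-1/4}>C_0^2$.

Let $V=-\mathbf EA$ be the expected update direction at $(hb,v)$. Expand according to the number of special users in the cohort:

$$\Big(1+\alpha\sum_jp_j\Big)^sV=-\Phi(\mu)+s\alpha V^0+O(\alpha^2)+o(1).\tag{4}$$

The $O(\alpha^2)$ term collects cohorts with at least two special users. Its constant is uniform in $N$, $h$ and $(b,v)$, because all gradients are uniformly bounded.

The $o(1)$ term tends to $0$ uniformly on $Q$ as $N\to\infty$ and $h\to0$. To see this, take any such sequence of parameters together with a convergent sequence of points of $Q$. Cohorts with no special user converge in law to $\mu^{\otimes s}$. Cohorts with one special user of type $j$ converge, up to order, to $\delta_{G_j}\otimes\mu^{\otimes(s-1)}$. Both limits are almost surely linearly independent, so the continuity principle applies. Compactness of $Q$ and continuity of $V^0$ give uniformity.

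Since $\Phi(\mu)=0$, we can choose $\alpha$ small, and then $N$ large and $h$ small, so that $V$ is inward.

For sampling without replacement, duplicate every user many more times. Independent draws contain a repetition with probability at most $s^2/m$. The two expected updates therefore differ by $O(s^2/m)$ uniformly on $Q$, and both are inward.

**Step 3: the Pareto set.** Let $K=\{(hb,v):(b,v)\in Q\}$, which lies in the ball of radius $2$. Every loss depends on $u$ only through a positive multiple of $q$. Thus every Pareto stationary point satisfies $u=\zeta$. On $K$, the distance to this subspace is $|u-\zeta|/\sqrt2>1/3$, and replacing $u$ by $\zeta$ strictly decreases every loss.

**Step 4: the iterates.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

$$\Psi(w)=\chi\big(\|y\|^2/(h\kappa)^2\big)+\chi(H(v)),$$

with $\chi(H)=1$ where $\zeta=0$. This function is smooth, with bounded first and second derivatives, and $\Psi<1$ implies $w\in K$. Inwardness gives $\langle\nabla\Psi,V\rangle\le0$ on $K$.

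Let $\tau$ be the first time that $\Psi(w_t)\ge1$. On $\{t<\tau\}$ the update is bounded, so

$$\mathbf E[\Psi(w_{t+1})\mid w_0,\dots,w_t]\le\Psi(w_t)+C\eta_t^2.$$

Let $U$ be the interior of $\{\Psi=0\}$, which is nonempty. For $w_0\in U$ and every $T$,

$$\Pr(\tau\le T)\le\mathbf E\,\Psi(w_{\min\{\tau,T\}})\le C\sum_t\eta_t^2.\qquad∎$$

### A.5 Proof of Theorem 1b

The symmetrization of $A$ is a rule, and it has the same expectation as $A$ on independent, identically distributed inputs. Carry out the construction above for it.

The argument for (4) still applies if each gradient is perturbed by at most $\delta$, in a way that may depend on the whole cohort, provided that $\delta\to0$ together with $1/N$ and $h$. Indeed, the limiting laws are unchanged. We may therefore fix the population and $\delta>0$ so that the expected update is inward under all such perturbations.

By enlarging $C$, we may assume that all steps are as small as needed. Let $A_t$ be the aggregate in round $t\ge s$, and let $\mathcal F_{t-s}$ be the history up to the computation of $w_{t-s}$. The users in the window of round $t$ are independent, uniform and independent of $\mathcal F_{t-s}$. On $\{\tau>t-s\}$, their reports are within $\delta$ of their gradients at $w_{t-s}\in K$. On this event,

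$$\mathbf E\big[\langle\nabla\Psi(w_{t-s}),A_t\rangle\mid\mathcal F_{t-s}\big]\ge0,$$

$$\Psi(w_{t+1})\le\Psi(w_t)-\eta_t\langle\nabla\Psi(w_{t-s}),A_t\rangle+C_1\sum_{j=t-s}^t\eta_j^2.$$

Also $\Psi(w_s)\le C_1\sum_t\eta_t^2$, since $\Psi$ and $\nabla\Psi$ vanish at $w_0$. Summing gives $\mathbf E\,\Psi(w_{\min\{\tau+s,T\}})\le C_2\sum_t\eta_t^2$ for $T\ge s$. For small steps, $\Psi(w_{\tau+s})\ge1/2$ whenever $\tau<\infty$. Hence $\Pr(\tau<\infty)\le2C_2\sum_t\eta_t^2$. ∎

### A.6 Proof of Corollary 1

Suppose that $A$ is a leave-one-out average. Since $\bar\mu_0=0$, identity (2) gives

$$I_{\mu_0}(g)=\mathbf E[P(g_2,\dots,g_s)]\,g\qquad(g\ne0).$$

This linear map is nonzero by Lemma 2, which excludes case 1.

Now suppose also that $A$ is non-conflicting, and put $D(r)=\|A(re,\dots,re)\|$. In dimension $n\ge s$, consider $\nu=B_\delta(re)+rB_\delta(-e)$ for small $\delta$. Its first moment is zero, so $\Phi(\nu)=0$.

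On a cohort that meets both balls, the non-conflict inequalities give $|\langle A,e\rangle|\le\delta\|A\|/\min\{r,1\}$. On the other cohorts, $A$ tends to $D(r)e$ or $-D(1)e$ by (R3). Letting $\delta\to0$ in $\langle\Phi(\nu),e\rangle=0$ yields $D(r)=r^sD(1)$. This excludes case 2, and it shows that

$$A(g,\dots,g)=c_A\|g\|^{s-1}g.\tag{5}$$

∎

### A.7 Proof of Theorem 2

**(b) ⇒ (a)** is immediate.

**(a) ⇒ (c).** Theorem 1a gives (2). If $c_A=0$, then $\{e\}$ is a trap for the single loss $\|w\|^2/2$.

**(c) ⇒ (d).** Let $\mu\in\mathcal D_n$ be a probability measure with $\bar\mu\ne0$, and let $B=B_\delta(-\bar\mu)$ with $\delta$ small. The first moment of $\mu+B$ is zero. By Lemma 1,

$$0=\langle\Phi(\mu),\bar\mu\rangle+\sum_{k=1}^s\binom sk\big\langle A[\underbrace{B,\dots,B}_{k},\mu,\dots,\mu],\bar\mu\big\rangle.$$

Every cohort in the sum contains a vector within $\delta$ of $-\bar\mu$. Since $A$ does not conflict with that vector, $\langle A,\bar\mu\rangle\le\delta\|A\|$. By (5), the term $k=s$ tends to $-c_A\|\bar\mu\|^{s+1}$. Letting $\delta\to0$ gives

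$$\langle\Phi(\mu),\bar\mu\rangle\ge c_A\|\bar\mu\|^{s+1}.$$

This inequality is trivial when $\bar\mu=0$.

Now embed the gradients of a population at $w$ in dimension at least $s$. Replace each by the uniform measure on a small ball around it, or on a small shell if it is zero. The mean is unchanged. If $\gamma(w)>0$, or if $A$ is continuous everywhere, then every cohort of the original population is a continuity point. Shrinking the balls and shells gives (3).

**(d) ⇒ (b).** Let $K$ be a compact set on which (3) holds, and let $\tau$ be the exit time from $K$. With standard steps, on $\{t<\tau\}$,

$$\mathbf E[F(w_{t+1})\mid w_0,\dots,w_t]\le F(w_t)-c_A\eta_t\|\nabla F(w_t)\|^{s+1}+C\eta_t^2.$$

The stopped iterates are bounded, so

$$\mathbf E\sum_{t<\tau}\eta_t\|\nabla F(w_t)\|^{s+1}<\infty.\tag{6}$$

If $K$ contains no Pareto stationary point, then $\|\nabla F\|\ge\min_K\gamma>0$ on $K$. Since $\sum\eta_t=\infty$, we get $\tau<\infty$ almost surely.

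**The final assertion.** For continuous $A$, apply (6) to closed balls of integer radius. On $\{\tau=\infty\}$ it gives $\liminf_t\|\nabla F(w_t)\|=0$ almost surely. Consecutive gradients differ by at most $C\eta_t$. Each passage of $\|\nabla F(w_t)\|$ from above $2\delta$ to below $\delta$ therefore adds at least $\delta^{s+2}/C$ to the sum in (6). There are finitely many such passages for each $\delta>0$, so $\nabla F(w_t)\to0$. ∎

### A.8 Proof of Theorem 3

Continuity, (R1) and (R3) follow from the definition. Gaussian integration by parts gives

$$A_\times=\sum_jg_j\,\mathbf E\Big[\mathbf 1\{\langle x,g_j\rangle>0\}\prod_{k\ne j}\langle x,g_k\rangle_+\Big],$$

which proves (R2). For $s=2$, the coefficient of $g_1$ is $\|g_2\|(1+\cos\angle(g_1,g_2))/(2\sqrt{2\pi})$, which gives the formula in §5. Also $c_A=\mathbf E\langle x,e\rangle_+^{s+1}=k_s/2$.

For a probability measure $\nu$, let $p(x)=\int\langle x,g\rangle_+\,d\nu(g)$. Then

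$$\Phi(\nu)=\mathbf E[x\,p(x)^s],\qquad p(x)-p(-x)=\langle x,\bar\nu\rangle.$$

If $\bar\nu=0$, then $p$ is even and $\Phi(\nu)=0$. By Lemma 1, $A_\times$ is a leave-one-out average.

Let $\Pi_j=\prod_{k\ne j}\langle x,g_k\rangle_+$, and suppose that all $\|g_k\|\le M$. For every unit vector $e$, the Cauchy–Schwarz and Hölder inequalities give

$$\langle A_\times,e\rangle^2\le\mathbf E\big[\langle x,g_j\rangle_+^2\Pi_j\big]\,\mathbf E\big[\langle x,e\rangle^2\Pi_j\big]\le\langle A_\times,g_j\rangle\,k_sM^{s-1}.$$

Thus $A_\times$ is non-conflicting, and Theorem 2 applies. By smoothness, a participant's loss changes by at most

$$-\eta_t\|A_\times\|^2\Big(\frac1{k_sM^{s-1}}-\frac{L\eta_t}2\Big),$$

which is nonpositive for the stated steps.

Finally, Hölder's inequality gives $\|A_\times\|\le k_sM^s$. With (3),

$$\mathbf EF(w_{t+1})\le\mathbf EF(w_t)-\tfrac12k_s\eta_t\,\mathbf E\|\nabla F(w_t)\|^{s+1}+\tfrac12Lk_s^2M^{2s}\eta_t^2.$$

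Summing over $t<T$ proves the bound. ∎

### A.9 Proof of Theorem 4

Divide time into blocks of $N$ rounds, and condition on the history at the start of a block with $\gamma\ge2\varepsilon$. By separation, some unit vector $z$ satisfies $\langle z,\nabla f_i\rangle\ge2\varepsilon$ for all $i$ at that point. The iterate moves at most $N\eta=\varepsilon/L$ during the block. Throughout the block, therefore, $\langle z,\nabla f_i(w_t)\rangle\ge\varepsilon$ and $z\in C_t$.

Let $g=\nabla f_{i_1}(w_t)$ and $x=\langle v_t,g\rangle/\varepsilon$. Then

$$\langle h_t,z-v_t\rangle\ge\frac{1-x}{\max\{x,\|g\|/M\}}\ge1-x.$$

For the last step, the denominator lies in $(0,1]$ when $x\le1$, and it equals $x$ when $x>1$. Hence

$$\langle v_t,g\rangle\ge\varepsilon-\varepsilon\langle h_t,z-v_t\rangle.\tag{7}$$

Let $D_t=\|v_{t+1}-v_t-\alpha h_t\|$. Since $\|h_t\|\le1/\theta$, the projection inequality gives

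$$\|v_{t+1}-z\|^2+D_t^2\le\|v_t-z\|^2-2\alpha\langle h_t,z-v_t\rangle+\alpha^2/\theta^2.$$

Summing over the block,

$$\sum_t\Big(\langle h_t,z-v_t\rangle+\frac{D_t^2}{2\alpha}\Big)\le\frac2\alpha+\frac{N\alpha}{2\theta^2}.\tag{8}$$

Moreover,

$$\langle v_{t+1}-v_t,\nabla F(w_t)\rangle\ge-M\Big(\frac\alpha\theta+D_t\Big)\ge-\varepsilon\Big(\frac{3\alpha}{2\theta^2}+\frac{D_t^2}{2\alpha}\Big).\tag{9}$$

Given the past, $g$ has mean $\nabla F(w_t)$. Combining (7)–(9),

$$\mathbf E\sum_t\langle v_{t+1},\nabla F(w_t)\rangle\ge\varepsilon\Big(N-\frac2\alpha-\frac{2N\alpha}{\theta^2}\Big)\ge\frac{\varepsilon N}2.$$

By smoothness, the block decreases $F$ in expectation by at least

$$\frac{\eta\varepsilon N}2-\frac{L\eta^2N}2\ge\frac{\varepsilon^2}{4L}.$$

The expected number of blocks before one starts with $\gamma<2\varepsilon$ is thus at most $4L\Delta/\varepsilon^2$. Since $N\le65M^2/\varepsilon^2$, the bound on $\mathbf E\tau$ follows.

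For $t<\tau$, the set $C_t$ is nonempty and every gradient has norm at least $2\varepsilon$. Each participant then satisfies $\langle v_{t+1},\nabla f_{i_j}(w_t)\rangle\ge2\varepsilon\theta\ge L\eta/2$. By smoothness, its loss does not increase. ∎
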